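# Next-Token Training Can Learn Transitivity: One Fixed Corpus Teaches a Simplified Transformer Shortest Paths in Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning requires joining steps that were learned separately. The ALPINE analysis of Wang et al. suggests that next-token training cannot do this: in their simplified Transformer, the weight of an unobserved reachable pair never increases. We show that this observation cannot be strengthened to an impossibility theorem. For every $n$, we construct a polynomial-size corpus of short paths that depends on $n$ but not on the graph. When it is added to the edges of *any* directed graph on $n$ nodes, gradient descent on the unchanged model and loss recovers all pairwise distances in polynomially many steps. The model then generates a shortest path for every valid pair with high probability, although no training path contains two edges of the graph. Without the corpus, the success probability can be exponentially small. A second corpus, with the same observed adjacency and reachability matrices, makes the model seek dead ends. The proof encodes the Bellman inequalities in path data and shows that the implicit bias of gradient descent solves them in polynomial time.

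## 1 Introduction

Large language models are increasingly asked to chain tool calls, proof steps or actions until a goal is met. Wang et al. [1] study this ability in ALPINE, which treats planning as path-finding in a directed graph known only through training paths. In their simplified Transformer, each logit is the sum of two weights. One comes from a matrix $W^M$ indexed by the current node, and the other from a matrix $W^V$ indexed by the target.

They show that a Transformer finds paths if the adjacency and reachability matrices are written into its weights by hand. They also prove that, in the simplified model, gradient descent never increases $W^V[t,k]$ unless $k$ occurs after the source on a training path with target $t$. From this and from experiments, they conclude that next-token training cannot acquire reachability through transitivity. Later work has responded by changing the objective [2, 3]. The provable remedies that change only the data reach two hops, and in other models [4, 5] (see Appendix A). This leaves a basic question:

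> *Is transitivity out of reach for this model and this loss, whatever the training data?*

**Our Contributions:** We answer the question negatively by an explicit construction. We call a graph-independent set of additional training paths a *primer*. First, Fact 1 shows that training on edges alone can succeed with probability as low as $2^{1-n/2}$. Next, Theorem 2 gives a single polynomial-size primer that works for all directed graphs on $n$ nodes. After polynomially many gradient steps, $W^M$ encodes the adjacency matrix and $W^V$ encodes the full distance matrix. Training therefore learns more than the handcrafted solution of [1] contains. Finally, Theorem 3 shows that the observed adjacency and reachability matrices do not determine whether the trained model can plan. To our knowledge, this is the first proof that the unmodified model and loss of [1] can learn to concatenate arbitrarily many edges in arbitrary graphs.

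## 2 Preliminaries

We write $W[i,k]$ for a matrix entry. Norms and inner products are Euclidean, and logarithms are natural.

### 2.1 Simplified Transformer and Loss Function

We use the model of [1, Section 3.2]. The vocabulary has $M$ tokens, and the parameters are $w=(W^M,W^V)$, two $M\times M$ matrices. A *context* $(i,j)$ consists of a current node $i$ and a target $j$. In this context, token $k$ has logit
$$W^M[i,k]+W^V[j,k],$$
and the next node is sampled from the softmax $\pi_{i,j}$ over the whole vocabulary. Generation starts at the source and stops at the target.

A path $s\to a\to t$ is presented as the sequence "$s\ t\ s\ a\ t$". As in [1], the loss counts next-node predictions. If $k$ follows context $(i,j)$ exactly $N_{i,j,k}$ times, then
$$\ell(w)=-\sum_{i,j,k}N_{i,j,k}\log\pi_{i,j}(k),\qquad N=\sum_{i,j,k}N_{i,j,k}.$$
The *labels* of $(i,j)$ are the tokens $k$ with $N_{i,j,k}>0$. Training is gradient descent, $w_{\tau+1}=w_\tau-\eta\nabla\ell(w_\tau)$.

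### 2.2 Datasets: Edges and Primers

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ nodes, with adjacency matrix $A$. It may have cycles but has no self-loops. We call the members of $\mathcal V$ *graph nodes*. Let $d(k,t)$ be the distance from $k$ to $t$, with $d(k,t)=n$ if there is no path. A pair of distinct nodes $(s,t)$ is *valid* if $d(s,t)<n$. The dataset $\mathcal D_1(\mathcal G)$ contains the sequence "$u\ v\ u\ v$" once for each edge $(u,v)$.

A *primer* is a multiset of paths on $\mathcal V$ and some auxiliary nodes, chosen without knowledge of $\mathcal E$. Its edges must form an acyclic graph in which no graph node reaches another.

Adding these edges to $\mathcal G$ makes every training sequence a valid path. It creates no cycle and changes no distance between graph nodes.

Following [1], $A^{\rm obs}[i,k]=1$ if $k$ is a label of some context with current node $i$. Likewise, $R^{\rm obs}[j,k]=1$ if $k$ is a label of some context with target $j$. All other entries are zero. For the union of a primer and $\mathcal D_1(\mathcal G)$,
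$$R^{\rm obs}[t,k]=0\quad\text{for all distinct }t,k\in\mathcal V .$$
Every pair at distance at least two thus has degree at least two in the classification of [1], which is where failure is predicted.

## 3 Learning Dynamics With and Without a Primer

### 3.1 Edges Alone

We begin with a case in which the predicted failure provably occurs.

**Fact 1.** *For every even $n\ge4$, there are an $n$-node acyclic graph $\mathcal G$ and a valid pair with the following property. After any number of gradient steps on $\mathcal D_1(\mathcal G)$ from zero initialization, the model finds a path for this pair with probability at most $2^{1-n/2}$.*

*Proof.* Take a path $v_0\to\dots\to v_{n/2}$, and add leaves $x_i$ with edges $v_{i-1}\to x_i$ for $1\le i<n/2$. For any such $i$, swap the columns $v_i,x_i$ of both matrices and the rows $v_i,x_i$ of $W^V$. This exchanges the losses of the two edges leaving $v_{i-1}$ and preserves all others. Hence it fixes every iterate. In context $(v_{i-1},v_{n/2})$, the nodes $v_i$ and $x_i$ are therefore equally likely. A path from $v_0$ to $v_{n/2}$ requires $n/2-1$ correct choices of this kind. ∎

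### 3.2 Edges and a Fixed Primer

**Theorem 2.** *For every $n\ge2$ and $\delta\in(0,1/4]$, there are a primer $\mathcal P$ and a number $H_0=\mathrm{poly}(n/\delta)$ with the following properties. The primer has $\mathrm{poly}(n/\delta)$ nodes and paths, counted with multiplicity, and each path has at most three edges.*

*Let $\mathcal G$ be any directed graph on $\mathcal V$. Train on $\mathcal P\cup\mathcal D_1(\mathcal G)$ from any initialization with entries in $[-1,1]$, with $0<\eta\le1/N$. At every step $T$ with $\eta T\ge H_0$:*

*(i) There is $S_T>0$ such that, for all $u,v,t,k\in\mathcal V$,*
$$\left|\frac{W^M[u,v]}{S_T}-32n\,A[u,v]\right|\le\delta,\qquad \left|\frac{W^V[t,k]}{S_T}+31n+d(k,t)\right|\le\delta .$$

*(ii) For every valid pair, the model generates a shortest path of $\mathcal G$ with probability at least $1-n/\sqrt{\eta T}$.*

*(iii) The loss is within $1/\sqrt{\eta T}$ of its infimum.*

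*Proof Sketch.* A context with several equally frequent labels forces their logits to agree, which is a linear equation in the weights. We use such equations to store numbers in the weights and to add them. This lets us impose the Bellman inequality $d(u,t)\le d(v,t)+1$ whenever $W^M[u,v]$ is large. The edge sequences make exactly the right entries of $W^M$ large, and the preference of gradient descent for small norm selects the true distances.

This preference generally takes effect at a logarithmic rate. We accelerate it with a chain of doublings, so that fitting one particular sequence requires all stored numbers to grow by a large polynomial factor. Section 4 and Appendices B–D give the full proof. ∎

**Learning with decreasing weights.** Theorem 2 agrees with the gradient calculation in [1, Theorem 3]. Every entry $W^V[t,k]$ for distinct graph nodes decreases at every step. The distances are encoded in how far the entries fall. By (iii), learning them is compatible with minimizing the loss.

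**The role of the observed matrices.** A small change to the primer reverses the outcome.

**Theorem 3.** *There is a primer $\mathcal P'$ with the same nodes, size, $A^{\rm obs}$ and $R^{\rm obs}$ as $\mathcal P$ for which the following holds under the training conditions of Theorem 2. Suppose $(s,t)\notin\mathcal E$ is a valid pair and $s$ has an out-neighbor in $\mathcal G$ that cannot reach $t$. Then the model's first step goes to such an out-neighbor with probability at least $1-1/(\eta T)$.*

## 4 The Construction: Writing a Linear Program as Paths

The construction has four positive integer parameters $Q,J,K,m$, fixed later in that order. Put $B=2^m$.

### 4.1 Registers

We first express shortest paths through additions of nonnegative numbers. A *register* is a symbol $x$ with an *intended value* $\bar x\ge0$. Only the intended values depend on the graph.

There is a zero register $0$, with intended value zero. The *base registers* are $\theta$, $b_{uv}$ for $u\ne v$, and $c_{tk}$ for $t\ne k$, where all indices lie in $\mathcal V$. Their intended values are
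$$\bar\theta=1,\qquad \bar b_{uv}=2nA[u,v],\qquad \bar c_{tk}=n-d(k,t).$$
The notation $c_{tt}$ abbreviates $n\theta$. We add a register for each of the following linear forms:
$$2n\theta-b_{uv},\qquad c_{tu}-c_{tv}-b_{uv}+(2n+1)\theta, \tag{1}$$
$$a_{uv}=16b_{uv},\qquad h=32n\theta,\qquad \Gamma=\theta+\sum_{u\ne v}b_{uv}+\sum_{t\ne k}c_{tk},$$
$$y_{tk}=32n\theta-c_{tk},\qquad y'_{tk}=31n\theta+c_{tk}.$$
All have nonnegative intended values. On an edge, the second form in (1) has intended value $d(v,t)+1-d(u,t)$, the slack in the Bellman inequality.

Write each form as $x=x^+-x^-$, where $x^\pm$ are sums of base registers with repetition. Introduce fresh registers for the partial sums of $x^+$ and $x^-$, starting from $0$. Record the *relations* that add one term at a time, and the relation $x^+=x+x^-$. The registers defined so far are the *core*, and there are $\mathrm{poly}(n)$ of them.

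We add two more families:

- Copies $\Gamma_1,\dots,\Gamma_Q$, with relations $\Gamma_i=\Gamma+0$. They make it costly in norm to increase the $b$ and $c$ registers.
- A doubling chain $\theta_1,\dots,\theta_m$, with relations $\theta_{i-1}=\theta_i+\theta_i$, where $\theta_0=\theta$. Thus $\bar\theta_m=1/B$.

Every relation has the form $x=x'+x''$.

### 4.2 Nodes and Paths

**Work nodes and ground nodes.** Registers are stored in the columns of the *work nodes*. These are:

- the graph nodes and two further nodes $\alpha,\beta$;
- an *exit* $e_u$ for each $u\in\mathcal V$;
- a set $G_{uv}$ of $J$ *detectors* for each ordered pair $u\ne v$.

We also create a node $f$ and disjoint *ground sets* $Z$, $Z'$ and $Z_u$ for $u\in\mathcal V$, each with $K$ nodes. Moving all $K$ members of a ground set is costly, so they serve as a zero level.

Each register $x$ has a set $\mathrm{col}(x)$ of permitted columns. It consists of $\alpha,\beta$ and the following additional nodes.

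| Register | Additional columns |
|---|---|
| $a_{uv}$ | $v$ |
| $b_{uv}$ | $G_{uv}$ |
| $y_{tk}$, $y'_{tk}$ | $k$ |
| $h$ | all exits and detectors |
| $0$ | all work nodes |

**Patterns.** A *pattern* $p$ assigns registers to some work nodes, with $k\in\mathrm{col}(p(k))$. Let $\bar p$ be the row vector of intended values, extended by zero. We *compare* the following pairs $(p,q)$:

- For each register $x\ne0$, the constant patterns $p\equiv x$ and $q\equiv0$ on $\mathrm{col}(x)$.
- For each relation $x=x'+x''$, the patterns $p=(\alpha\mapsto x,\ \beta\mapsto x')$ and $q=(\alpha\mapsto x'',\ \beta\mapsto0)$.

In both cases, $\bar p-\bar q$ is a nonnegative constant on the common domain.

Two further families of patterns describe the rows of the graph nodes:

- The pattern $p_u$ maps $e_u$ to $h$. For each graph node $v\ne u$, it maps $v$ to $a_{uv}$ and all of $G_{uv}$ to $b_{uv}$.
- The pattern $q_t$ maps each graph node $k$ to $y_{tk}$. It maps all exits, and all of $G_{uv}$ for $v\ne t$, to $h$.

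**Sources and sinks.** For each register $x$ and each $k\in\mathrm{col}(x)$, create a source $\mathrm{tap}(x,k)$. For $x=0$, create $K$ copies of this source and treat them identically.

For each compared pair $(p,q)$, create two sources $\mathrm{mir}(p),\mathrm{mir}(q)$, called *mirrors*, and three sinks $\mathrm{probe}(p,Z)$, $\mathrm{probe}(q,Z)$, $\mathrm{probe}(q,Z')$. For each $u\in\mathcal V$, create a sink $\mathrm{probe}(p_u,Z_u)$. Nodes with the same name are identified.

**Paths.** The following table lists the *opening contexts*, each taken once.

| Kind | Current node | Target | Labels |
|---|---|---|---|
| tap | $\mathrm{tap}(p(k),k)$, $k\in\operatorname{dom}p$ | each $\mathrm{probe}(p,Y)$ | $\{k\}\cup Y$ |
| mirror | each $\mathrm{mir}(p)$ | $\mathrm{probe}(p,Z)$ | $\operatorname{dom}p\cup Z$ |
| comparison | $\mathrm{mir}(p)$ and $\mathrm{mir}(q)$, for compared $(p,q)$ | $\mathrm{probe}(q,Z')$ | $\operatorname{dom}q$ |
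| read | $u\in\mathcal V$ | $\mathrm{probe}(p_u,Z_u)$ | $(\operatorname{dom}p_u\setminus\mathcal V)\cup Z_u$ |
| write | $\mathrm{tap}(q_t(k),k)$, $k\in\operatorname{dom}q_t$ | $t\in\mathcal V$ | $Z\cup(\{k\}\cap\{t\})$ |

For each opening context $(i,j)$ and each of its labels $l$, the primer contains $B^3$ copies of the following path:

- $i\to j$, if $l=j$;
- $i\to l\to f\to j$, if $j\in\mathcal V$ and $l\in Z$;
- $i\to l\to e_l\to j$, if $j$ is a probe and $l\in\mathcal V$;
- $i\to l\to j$, otherwise.

Finally, let $o$ be the zero pattern on $\{\alpha,\beta\}$. The primer contains one copy of
$$\mathrm{tap}(\theta_m,\alpha)\to\alpha\to\mathrm{probe}(o,Z).$$
We call the first context of this path the *driver*. All other training contexts, including those of the edges, are *ordinary*.

This defines $\mathcal P$. It is a primer because every edge moves strictly forward in the order
$$\text{taps and mirrors};\quad Z\cup Z'\cup\{\alpha,\beta\};\quad f;\quad\mathcal V;\quad\text{exits, detectors and the }Z_u;\quad\text{probes}.$$
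The contexts that occur after the first step of a path are distinct from the opening contexts and have one label each. Hence the labels of every context are equally frequent.

To obtain $\mathcal P'$, set $q_t(k)=y'_{tk}$ for graph nodes $k\ne t$ and change nothing else. The affected taps already have all of $Z$ as out-neighbors in both primers, so the observed matrices are unchanged.

### 4.3 The Direction Selected by Gradient Descent

Define the *intended weights* $\bar w$ as follows, with all unlisted entries zero.

- In $W^M$, row $\mathrm{tap}(x,k)$ has $\bar x$ in column $k$. Row $\mathrm{mir}(p)$ is $\bar p$, and row $u\in\mathcal V$ is $\bar p_u$. Row $f$ has $\bar y_{tt}=31n$ in each column $t\in\mathcal V$.
- In $W^V$, row $\mathrm{probe}(p,Y)$ is $-\bar p$. Row $t\in\mathcal V$ is $-\bar q_t$, except that it equals $-n$ on $G_{ut}$ for each edge $(u,t)$.

Let $w^\circ=(2A^{\rm obs}+\mathbf 1_{\mathcal V\times\mathcal V},\ 2R^{\rm obs})$, where the observed matrices are those of the primer alone. Let $\gamma_k(w)$ be the logit of $\alpha$ minus the logit of $k$ in the driver. The next three lemmas hold for both primers and for every graph.

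**Lemma 4.** *In every ordinary context:*

*(a) Under $\bar w$, all labels attain the maximum logit.*

*(b) Under $w^\circ$, the labels have equal logits, which exceed all others by at least $1$.*

*In the driver, $\gamma_k(\bar w)=1/B$ for all $k\ne\alpha$. Also, $\gamma_k(w^\circ)=0$ for $k\in Z$, and $\gamma_k(w^\circ)\ge1$ for $k\notin Z\cup\{\alpha\}$.*

Thus $w^\circ$ fits all the data except for separating $\alpha$ from $Z$ in the driver. The next lemma says that this last task requires a long movement along $\bar w$.

For a prediction of $k$ in a context $(i,j)$ with label set $I$, define its *excess loss* as $-\log(|I|\pi_{i,j}(k))$. The total in each context is nonnegative by Jensen's inequality. Let $F$ be the total over ordinary contexts, let $F_*$ be the driver's loss, and put $L=F+F_*$. Then $\ell-L$ is constant. Define
$$S(w)=\langle w,\bar w\rangle/\|\bar w\|^2 .$$

**Lemma 5.** *There are $Q,J,C=\mathrm{poly}(n)$, independent of $K$, $m$ and the graph, such that $1\le\|\bar w\|\le C$ and the following holds. If $B\ge3C$, then for all $w$ and all $z\in Z$,*
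$$\gamma_z(w)\le F(w)+\frac1B\left(S(w)+1+\frac{C\|w\|}{\sqrt K}\right).$$

Now take $K=\lceil c_0C^8/\delta^4\rceil$ for a sufficiently large absolute constant $c_0$. Take the least $m$ such that
$$B=2^m\ge\max\{3C,\ 16,\ M\sqrt K\}. \tag{2}$$
Since $M\le\mathrm{poly}(n)\,(K+m)$, the numbers $B$, $M$ and $N$ are all bounded by $\mathrm{poly}(n/\delta)$.

**Lemma 6.** *There is $H_0=\mathrm{poly}(n/\delta)$, with $H_0\ge NM$, such that the following holds under the training conditions of Theorem 2. With $H=\eta T\ge H_0$, $r=2\log H$ and $S_T=S(w_T)$,*
$$L(w_T)\le H^{-1/2},\qquad S_T\ge Br/8,\qquad \|w_T/S_T-\bar w\|\le\delta .$$

The lemmas are proved in Appendices B, C and D.

*Proof of Theorems 2 and 3.* Parts (i) and (iii) of Theorem 2 follow directly from Lemma 6.

A difference of two logits involves four weights. A gap of at least $1$ under $\bar w$ therefore becomes a gap of at least $S_T(1-2\delta)\ge r$ under $w_T$. The tokens that trail the maximum by at least $1$ under $\bar w$ then have total probability at most $Me^{-r}\le1/H$.

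Consider a valid pair $(u,t)\notin\mathcal E$. Under $\bar w$, every token other than an out-neighbor of $u$ in $\mathcal G$ has logit at most $0$. Indeed, $\bar q_t$ equals $32n$ on $e_u$ and on $G_{uv}$ for $v\ne t$, while $\bar p_u$ vanishes on $G_{ut}$.

With $\mathcal P$, an out-neighbor $v$ has logit $n-d(v,t)$. The maximum is positive and is attained exactly at the next nodes of shortest paths. Since these logits are integers, the step is correct with probability at least $1-1/H$. If instead $(u,t)\in\mathcal E$, then $(u,t)$ is a training context, and $t$ has probability at least $e^{-L(w_T)}\ge1-H^{-1/2}$. A union bound over fewer than $n$ steps proves (ii).

With $\mathcal P'$ and $(u,t)\notin\mathcal E$, an out-neighbor $v$ has logit $d(v,t)$. This equals $n$ if $v$ cannot reach $t$, and is at most $n-1$ otherwise. Theorem 3 follows. ∎

## 5 Discussion and Future Work

The same model, loss and optimizer can guess at every fork, find all shortest paths, or seek dead ends. Which of these happens depends on data that contains no information about the graph.

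**Practical Implications:** The sign of a gradient does not show what a weight can learn, and the observed matrices do not suffice to predict planning accuracy. An impossibility theorem for transitivity in this model must restrict the whole training corpus, including sequences that seem unrelated to the task.

**Limitations:** The primer is engineered, and its size is a large polynomial that we have not optimized. The embedding size equals the vocabulary size, so it is also $\mathrm{poly}(n)$, compared with $O(n)$ in the handcrafted solution of [1]. Our theorems concern the simplified Transformer under full-batch gradient descent. They do not dispute the failures measured in [1] on randomly sampled paths.

**Future Directions:** Three questions remain. (a) Is there a primer with $O(n)$ auxiliary nodes? (b) Does a similar construction work when attention and embeddings are trained? (c) Can naturally occurring data have the effect of a primer?

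## Appendix A Related Works

### A.1 Transitivity in Path Planning

Wang et al. [2] characterize the minimizers of the next-token loss on contexts seen in training. Their result leaves unseen contexts unconstrained, so it is consistent with ours. They also show that the stable points of Q-learning encode true reachability, given process rewards and persistent exploration. Zhong et al. [3] argue from gradient signs that predicting several tokens ahead extends observed reachability by a corresponding number of hops. Theorem 2 needs no rewards, exploration or additional prediction heads. Results such as [7] concern a different setting, in which the graph is given in the prompt.

### A.2 Auxiliary Data for Composition

The idea that data containing no new facts can enable composition comes from the identity bridge of Lin, Chen and Xu [4], which is the closest precedent for our primer. They prove two-hop generalization in a model with trainable embeddings. Their proof of failure without the bridge uses symmetry, as does our Fact 1. Xu, Yan and Zhang [5] give a polynomial-time two-hop guarantee under layer-wise training, and Ma et al. [6] use identity data for reversal. These mechanisms rely on trainable representations or factorized weights. Our logits are linear in the parameters, and our guarantee covers every path length and gives shortest paths. Our auxiliary data is, however, much larger.

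### A.3 Implicit Bias and Computation by Gradient Descent

Soudry et al. [8] and Ji and Telgarsky [9] establish the maximum-margin bias of gradient descent, with convergence that is in general only logarithmic. We use the standard comparator inequality found in [9]. Thrampoulidis [10] extends the theory to next-token prediction, and the view of a label set as a system of equalities and inequalities is his. Lemma 6 obtains polynomial time by exploiting the structure of our data.

Gradient methods can simulate computations when the feature vectors and their order are designed [11], or when the network and its initialization are designed [12]. We choose only a multiset of valid paths. Machine teaching [13] and optimized synthetic data [14] steer training toward a target known to the designer, whereas a primer is fixed before the graph is known.

The encoding of linear systems in three-index tables is inspired by De Loera and Onn [15]. The copies of $\Gamma$ follow the principle of exact regularization [16], by which a dominant objective keeps its optimum under small perturbations. The linear-programming formulation of shortest paths is classical.

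## Appendix B Proof of Lemma 4

Besides the opening contexts and the edge contexts, the ordinary contexts are:

1. $(z,t)$ with $z\in Z$ and $t\in\mathcal V$, with label $f$;
2. $(f,t)$, with label $t$;
3. $(v,\mathrm{probe}(p,Y))$ with $v\in\mathcal V\cap\operatorname{dom}p$, with label $e_v$;
4. $(k,j)$ with $j$ a probe and $k$ an auxiliary work node or a ground node, with label $j$.

In type 3, either $\operatorname{dom}p=\{\alpha,\beta,v\}$ and $Y\in\{Z,Z'\}$, or $(p,Y)=(p_u,Z_u)$ with $u\ne v$. In both cases,
$$\operatorname{dom}p\cup Y\ \text{ is disjoint from }\ (\operatorname{dom}p_v\setminus\mathcal V)\cup Z_v. \tag{3}$$

**Part (a).** In tap, mirror, read and write contexts, the labels have logit $0$ and no logit is positive. The same holds in types 1 and 4, where the row of $W^M$ is zero. It holds in type 2 because $\bar q_t(k)\ge31n=\bar q_t(t)$ for all $k\in\mathcal V$.

In a comparison context, the logits are $\bar p-\bar q$ or $0$. They equal a nonnegative constant on the labels and vanish elsewhere. In type 3, the label $e_v$ has logit $32n$ by (3), and no entry of $\bar p_v$ is larger.

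In an edge context $(u,t)$, the label has logit $32n-31n=n$. Other graph nodes have logit at most $n$. Detectors in $G_{ut}$ have logit $2n-n=n$, and all remaining logits are at most $0$.

**Part (b).** The nonzero rows of the primer's observed matrices have the following supports.

| Matrix | Row | Support |
|---|---|---|
| $A^{\rm obs}$ | $\mathrm{tap}(x,k)$ | $k$ and the ground sets used in its contexts |
| $A^{\rm obs}$ | $\mathrm{mir}(p)$ | $\operatorname{dom}p\cup Z$ |
| $A^{\rm obs}$ | $u\in\mathcal V$ | $(\operatorname{dom}p_u\setminus\mathcal V)\cup Z_u$ |
| $A^{\rm obs}$ | auxiliary work node or ground node | some probes, and $f$ if the node is in $Z$ |
| $A^{\rm obs}$ | $f$ | $\mathcal V$ |
| $R^{\rm obs}$ | $j=\mathrm{probe}(p,Y)$ | $\operatorname{dom}p\cup Y\cup\{j\}\cup\{e_v:v\in\mathcal V\cap\operatorname{dom}p\}$ |
| $R^{\rm obs}$ | $t\in\mathcal V$ | $Z\cup\{f,t\}$ |

In each ordinary context of the primer, the two relevant supports intersect exactly in the label set. For type 3 this uses (3). The labels therefore have logit $4$, and all other tokens have logit at most $3$. In an edge context the two supports are disjoint, so the label has logit $1+2=3$ and all other tokens have logit at most $2$.

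**The driver.** Under $\bar w$, the only nonzero logit is $1/B$, at $\alpha$. Under $w^\circ$, the logits equal $4$ on $\{\alpha\}\cup Z$ and are at most $2$ elsewhere. ∎

## Appendix C Proof of Lemma 5

Fix $w$. Let $\rho\ge0$ be the largest amount by which any logit exceeds the logit of a label, over all ordinary contexts of the primer. In an edge context, the corresponding amount is at most that context's loss, and hence at most $F=F(w)$. Put
$$\varepsilon=\rho+F+\|w\|/\sqrt K .$$
The notation $O^*(\cdot)$ hides a polynomial in $n,Q,J$ that does not depend on $K$, $m$, the graph or $w$.

Each $\theta_i$ with $i\ge1$ occupies $O(1)$ entries of $\bar w$, and $\bar\theta_i=2^{-i}$. The other nonzero entries are $O^*(1)$ in both number and size. Hence the absolute values of the entries of $\bar w$ sum to $O^*(1)$. Also $\|\bar w\|\ge\bar\theta=1$.

Number the members of each ground set, and the copies of each zero tap, from $1$ to $K$. A weight is associated with at most two numbers, through its row and its column. So for some number, all weights in the corresponding rows and columns have absolute value at most $2\|w\|/\sqrt K$. We use these representatives below. In particular, $z_0$ denotes the representative of $Z$, and $\mathrm{tap}(0,k)$ denotes the representative copy.

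### Step 1: The weights approximately satisfy the relations

Define
$$\mu(x,k)=W^M[\mathrm{tap}(x,k),k]-W^M[\mathrm{tap}(x,k),z_0],\qquad \xi_x=\mu(x,\alpha)-\mu(0,\alpha).$$
We regard $\xi_x$ as the stored value of $x$. Note that $\xi_0=0$.

Suppose $p$ has a mirror and $k\in\operatorname{dom}p$. The mirror context and the tap context for $k$ share the target $\mathrm{probe}(p,Z)$ and the labels $k,z_0$. Hence
$$\bigl|W^M[\mathrm{mir}(p),k]-W^M[\mathrm{mir}(p),z_0]-\mu(p(k),k)\bigr|\le2\rho .$$
For a compared pair $(p,q)$, the two comparison contexts share their target and labels. So the difference of rows $\mathrm{mir}(p)$ and $\mathrm{mir}(q)$ varies by at most $2\rho$ over the common domain. It follows that $\mu(p(k),k)-\mu(q(k),k)$ varies by at most $10\rho$.

Applying this to the constant patterns, and then to the relations $x=x'+x''$, gives
$$|\mu(x,k)-\mu(0,k)-\xi_x|\le10\rho,\qquad |\xi_x-\xi_{x'}-\xi_{x''}|\le20\rho. \tag{4}$$

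Put $\vartheta=\xi_\theta$ and $\Delta_x=\xi_x-\vartheta\bar x$, so that $\Delta_\theta=0$. The intended values satisfy the relations exactly, so (4) has three consequences:

- For a core register $x$, the number $\Delta_x$ is within $O^*(\rho)$ of its linear form evaluated at the $\Delta$'s of the base registers.
- $|\Delta_{\Gamma_i}-\Delta_\Gamma|\le20\rho$.
- $|\Delta_{\theta_i}|\le\frac12|\Delta_{\theta_{i-1}}|+10\rho$, and hence $|\Delta_{\theta_i}|\le20\rho$.

The context $(\mathrm{tap}(0,\alpha),\mathrm{probe}(o,Z))$ gives $|\gamma_{z_0}(w)-\xi_{\theta_m}|\le\rho$. To pass to any other $z\in Z$, let $q=(\alpha\mapsto\theta_m,\ \beta\mapsto0)$, a pattern of the last doubling relation. Both $z$ and $z_0$ are labels of
$$(\mathrm{tap}(\theta_m,\alpha),\mathrm{probe}(q,Z)),\quad(\mathrm{tap}(0,\beta),\mathrm{probe}(q,Z)),\quad(\mathrm{tap}(0,\beta),\mathrm{probe}(o,Z)).$$
The driver's logits equal those of the first context, minus the second, plus the third. Thus $|\gamma_z-\gamma_{z_0}|\le3\rho$, and
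$$\gamma_z(w)\le\vartheta/B+24\rho\qquad\text{for all }z\in Z. \tag{5}$$

### Step 2: Individual weights

Every representative ground node has logit $O(\varepsilon)$ in every context. In an ordinary context, each label therefore has logit at least $-O(\varepsilon)$. If the labels include a ground set, then every token also has logit at most $O(\varepsilon)$.

By (4) and the choice of representatives, $W^M[\mathrm{tap}(x,k),k]=\xi_x+O(\varepsilon)$. The tap, mirror and read contexts then give, for $k$ in the relevant domain,
$$\begin{aligned}
W^V[\mathrm{probe}(p,Y),k]&=-\xi_{p(k)}+O(\varepsilon),\\
W^M[\mathrm{mir}(p),k]&=\xi_{p(k)}+O(\varepsilon),\\
W^M[u,k]&=\xi_{p_u(k)}+O(\varepsilon)\qquad(k\notin\mathcal V).
\end{aligned} \tag{6}$$
The read contexts, the write contexts and the contexts $(f,t)$ give, respectively,
$$\begin{aligned}
W^M[u,v]&\le\xi_{a_{uv}}+O(\varepsilon),\\
W^V[t,k]&\le-\xi_{q_t(k)}+O(\varepsilon),\\
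W^M[f,t]&\ge\xi_{y_{tt}}-O(\varepsilon).
\end{aligned} \tag{7}$$
Finally, in the comparison of $p\equiv x$ with $q\equiv0$, the label $\alpha$ has logit $\xi_x+O(\varepsilon)$ at $\mathrm{mir}(p)$. Hence
$$\xi_x\ge-O(\varepsilon)\quad\text{for every register }x. \tag{8}$$

### Step 3: The Bellman inequalities

Define
$$\Phi=\sum_{(u,v)\in\mathcal E}|\Delta_{b_{uv}}|,\qquad \Psi=\sum_{x\text{ base}}|\Delta_x| .$$
For an edge, applying (8) to the first form in (1) gives
$$\Delta_{b_{uv}}\le O^*(\varepsilon). \tag{9}$$
For a base register with $\bar x=0$, (8) gives $\Delta_x\ge-O(\varepsilon)$. This covers $b_{uv}$ for non-edges, and $c_{tk}$ when $k$ cannot reach $t$.

If $k$ can reach $t$, take a shortest path between them. On each of its edges $(u,v)$, the second form in (1) has intended value zero. So (8) gives
$$\Delta_{c_{tu}}\ge\Delta_{c_{tv}}+\Delta_{b_{uv}}-O^*(\varepsilon),$$
where $\Delta_{c_{tt}}=0$. Summing along the path yields $\Delta_{c_{tk}}\ge-\Phi-O^*(\varepsilon)$.

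There are $n(n-1)$ registers $c_{tk}$. The negative parts of the $\Delta$'s of all base registers therefore total at most $n^2\Phi+O^*(\varepsilon)$. Consequently,
$$\Delta_\Gamma\ge\Psi-2n^2\Phi-O^*(\varepsilon). \tag{10}$$

### Step 4: The component along $\bar w$

We bound from below the following sum over all entries $e$:
$$\langle w,\bar w\rangle-\vartheta\|\bar w\|^2=\sum_e\bar w_e(w_e-\vartheta\bar w_e). \tag{11}$$
For an edge $(u,v)$, call $W^M[u,v]$ and $W^V[v,g]$ for $g\in G_{uv}$ its *edge entries*. Every other nonzero entry of $\bar w$ was defined as $\pm\bar x$ for a register $x$, and we say that it *carries* $x$. By (6), (7) and the estimate for taps, such an entry contributes at least $\bar x\Delta_x-O(\bar x\varepsilon)$ to (11). We divide the nonzero entries into four groups.

**Entries carrying $h$ or some $\theta_i$ with $i\ge1$.** These registers have $\Delta_x=O^*(\varepsilon)$. Their total contribution is at least $-O^*(\varepsilon)$.

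**Entries carrying $\Gamma$ or a copy of it.** There are at least $Q$ and at most $O(Q)$ such entries, and $1\le\bar\Gamma\le3n^3$. They contribute at least $\Pi\Delta_\Gamma-O^*(\varepsilon)$ for some $\Pi$ with $Q\le\Pi\le\Pi_{\max}$. Here $\Pi_{\max}=O(n^3Q)$ does not depend on $J$ or the graph.

**Edge entries, and entries in detector columns carrying some $b_{uv}$.** Fix an edge $(u,v)$ and write $\Delta=\Delta_{b_{uv}}$. Define $\zeta$ by
$$W^M[u,v]-32n\vartheta=16\Delta-\zeta .$$
By (7), $\zeta\ge-O^*(\varepsilon)$. For $g\in G_{uv}$, the edge context gives
$$-W^V[v,g]\ge W^M[u,g]-W^M[u,v]-W^V[v,v]-F .$$
By (6) and (7), we have $W^M[u,g]=2n\vartheta+\Delta+O(\varepsilon)$ and $-W^V[v,v]\ge31n\vartheta-O^*(\varepsilon)$. Therefore
$$-W^V[v,g]-n\vartheta\ge-15\Delta+\zeta-O^*(\varepsilon).$$

Exactly five entries in column $g$ carry $b_{uv}$. They lie in the rows of $\mathrm{tap}(b_{uv},g)$, the mirror and probe of the constant pattern $b_{uv}$, $\mathrm{probe}(p_u,Z_u)$, and $u$. Up to $O^*(\varepsilon)$, this edge thus contributes at least
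$$32n(16\Delta-\zeta)+J\bigl[n(-15\Delta+\zeta)+10n\Delta\bigr]=-(5J-512)n\Delta+(J-32)n\zeta .$$
For $J\ge512$, it follows from (9) that the whole group contributes at least $(5J-512)n\Phi-O^*(\varepsilon)$.

**All remaining entries.** These lie in columns $\{\alpha,\beta\}\cup\mathcal V$ and carry core registers other than $\Gamma$. Their number, their values and the coefficients of their linear forms are bounded by polynomials in $n$ alone. They contribute at least $-P\Psi-O^*(\varepsilon)$, where $P=\mathrm{poly}(n)$ does not depend on $Q$, $J$ or the graph.

Adding the four groups and using (10), we find that (11) is at least
$$(\Pi-P)\Psi+\bigl((5J-512)n-2n^2\Pi\bigr)\Phi-O^*(\varepsilon).$$
Choose $Q=\lceil P\rceil$ and then $J=512+\lceil n\Pi_{\max}\rceil$. Both coefficients are then nonnegative, so $\vartheta\le S(w)+O^*(\varepsilon)$. Together with (5), this gives a number $C=\mathrm{poly}(n)$, which we also take to bound $\|\bar w\|$, such that
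$$B\gamma_z(w)\le S(w)+C\|w\|/\sqrt K+CF+CB\rho. \tag{12}$$

### Step 5: Bounding $\rho$ by the loss

Take a context, a label $k$ and a token $l$ that attain $\rho$. Let $I$ be the label set and $\pi$ the predicted distribution, and put $\chi_i=|I|\pi(i)$. Each label occurs at least $B^3$ times, and $\sum_i\chi_i=|I|$. Hence
$$\frac F{B^3}\ge-\sum_{i\in I}\log\chi_i=\sum_{i\in I}(\chi_i-1-\log\chi_i)+\sum_{i\notin I}\chi_i .$$
Every term on the right is nonnegative. Since $\chi_l/\chi_k=e^\rho$, either $\chi_k\le e^{-\rho/2}$ or $\chi_l\ge e^{\rho/2}$. In both cases some term is at least $\psi(\rho/2)$, where $\psi(x)=e^{-x}-1+x$. The second case uses $e^x-1-x\ge\psi(x)$ for $x\ge0$.

For $0<\kappa<1$, the minimum of $\psi(x)-\kappa x$ is $-\kappa-(1-\kappa)\log(1-\kappa)\ge-\kappa^2$. Thus
$$\rho\le2\kappa+\frac{2F}{\kappa B^3}.$$
Taking $\kappa=1/(2CB)$ gives $CB\rho\le1+4C^2F/B$. Since $B\ge3C$, we have $C+4C^2/B\le B$. Substituting into (12) proves the lemma. ∎

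## Appendix D Proof of Lemma 6

### Step 1: Loss and norm

The Hessian of log-sum-exp has norm at most $1/2$, and the map from $w$ to the logits of one context has norm $\sqrt2$. So $L$ is convex with an $N$-Lipschitz gradient. Write $g_\tau=\nabla L(w_\tau)$. Since $\eta\le1/N$, the descent inequality and convexity give, for every $w'$,
$$\eta^2\|g_\tau\|^2\le2\eta\bigl(L(w_\tau)-L(w_{\tau+1})\bigr), \tag{13}$$
$$\|w_{\tau+1}-w'\|^2\le\|w_\tau-w'\|^2+2\eta\bigl(L(w')-L(w_{\tau+1})\bigr). \tag{14}$$

Fix $T$, and with it $H=\eta T$ and $r=2\log H$. We take $H_0$ large enough that, for every graph and every $H\ge H_0$,
$$H\ge NM,\qquad r\ge48,\qquad 19B^2C^2r^2\le\sqrt H .$$
A polynomial in $n/\delta$ suffices.

Consider the ray $\hat w(\sigma)=rw^\circ+\sigma\bar w$ for $\sigma\ge0$. By Lemma 4, on this ray the labels of each ordinary context tie and lead all other tokens by at least $r$. At $\sigma=Br$, the same is true of the driver. Hence
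$$F(\hat w(\sigma))\le NMe^{-r}\le1/H,\qquad L(\hat w(Br))\le1/H. \tag{15}$$

Put $\omega=\|\bar w\|\in[1,C]$ and $U=Br\omega$. We have $\|w^\circ\|\le3M$ and $\|w_0\|\le2M$. By (2), it follows that $\|\hat w(Br)\|\le4U$ and $\|w_0\|\le2U$. Sum (14) with $w'=\hat w(Br)$. Since $L$ is nonnegative and does not increase along the iterates,
$$\|w_\tau\|\le11U\quad(\tau\le T),\qquad L(w_T)\le19U^2/H\le H^{-1/2}. \tag{16}$$

### Step 2: The component along $\bar w$ is large

By (16), at step $T$ the driver gives $\alpha$ probability at least $1/e$. It gives each $z\in Z$ probability at most $H^{-1/2}$. Thus $\gamma_z(w_T)\ge r/4-1$. Lemma 5 now yields
$$S_T\ge B(r/4-2)-1-11C^2Br/\sqrt K\ge Br/8,$$
where we used $r\ge48$ and chose $c_0$ so that $\sqrt K\ge176C^2$.

### Step 3: The cumulative error of the driver is bounded

Let $\pi_\tau$ be the driver's predicted distribution at step $\tau$. For a single prediction, the inner product of its negative gradient with $\bar w$ equals the label's logit under $\bar w$ minus a weighted average of all logits under $\bar w$. By Lemma 4, this is nonnegative in ordinary contexts. In the driver it equals $(1-\pi_\tau(\alpha))/B\ge\pi_\tau(Z)/B$. Summing over steps gives
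$$\eta\sum_{\tau<T}\pi_\tau(Z)\le B\langle w_T-w_0,\bar w\rangle\le13BU\omega. \tag{17}$$

### Step 4: The iterates stay near the ray

Let $\hat w_\tau=\hat w(\sigma_\tau)$ be the point of the ray nearest to $w_\tau$, and put $D_\tau=\|w_\tau-\hat w_\tau\|^2$. Then
$$\sigma_\tau=\max\{0,\ S(w_\tau)-rS(w^\circ)\}\ge S(w_\tau)-3Mr .$$
By convexity and (15),
$$-\langle\nabla F(w_\tau),w_\tau-\hat w_\tau\rangle\le1/H-F(w_\tau). \tag{18}$$
For the driver, we have the identity
$$-\langle\nabla F_*(w_\tau),w_\tau-\hat w_\tau\rangle=\sum_{k\ne\alpha}\pi_\tau(k)\bigl(\gamma_k(w_\tau)-\gamma_k(\hat w_\tau)\bigr). \tag{19}$$

If $k\notin Z$, then $\gamma_k(\hat w_\tau)\ge r$ and $\pi_\tau(k)\le e^{-\gamma_k(w_\tau)}$. Since $e^{-x}\max\{x-r,0\}\le e^{-r}$, these terms total at most $Me^{-r}\le1/H$.

If $k\in Z$, then $\gamma_k(\hat w_\tau)=\sigma_\tau/B$. Lemma 5, (16) and (2) give
$$\gamma_k(w_\tau)-\gamma_k(\hat w_\tau)\le F(w_\tau)+\frac{3Mr+1+11CU/\sqrt K}{B}\le F(w_\tau)+\frac{15CU}{B\sqrt K}.$$

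Now add (18) and (19). The term $-F(w_\tau)$ absorbs $\pi_\tau(Z)F(w_\tau)$, leaving
$$-\langle g_\tau,w_\tau-\hat w_\tau\rangle\le\frac2H+\frac{15CU}{B\sqrt K}\,\pi_\tau(Z).$$
Since $D_{\tau+1}\le\|w_{\tau+1}-\hat w_\tau\|^2$, we obtain
$$D_{\tau+1}\le D_\tau+\frac{4\eta}H+\frac{30CU}{B\sqrt K}\,\eta\,\pi_\tau(Z)+\eta^2\|g_\tau\|^2 .$$

We have $D_0\le\|w_0-rw^\circ\|^2\le25M^2r^2$. The initial logits lie in $[-2,2]$, so $\eta L(w_0)\le4+\log M$. Summing over steps and using (13), (17) and (2),
$$D_T\le25M^2r^2+4+\frac{390CU^2\omega}{\sqrt K}+2(4+\log M)=O\!\left(\frac{C^4B^2r^2}{\sqrt K}\right).$$

Finally, $S_T\bar w$ is the orthogonal projection of $w_T$ onto the line spanned by $\bar w$. Therefore
$$\|w_T-S_T\bar w\|\le\|w_T-\sigma_T\bar w\|\le\sqrt{D_T}+3Mr=O\bigl(C^2BrK^{-1/4}\bigr).$$
Dividing by $S_T\ge Br/8$ gives $\|w_T/S_T-\bar w\|=O(C^2K^{-1/4})$, with an absolute implied constant. This is at most $\delta$ when $c_0$ is sufficiently large. ∎
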